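# Bounding the Error of the Four-Entropy Formula for Piecewise Smooth Mixtures using Circuit Imbalances

Claude

*Autonomous unpublished manuscript*

## Abstract

Conditional mutual information (CMI) is routinely computed as a signed sum of four entropies, and Marx, Yang and van Leeuwen extended this formula to discrete-continuous mixtures. Their argument needs a density with respect to a product measure, which can fail when one variable is computed from others. We ask how well the formula can then hold under *any* definition of entropy, that is, with one freely chosen number for each subset of the variables.

For linear functions of a continuous random vector with finite differential entropies, we show that the smallest worst-case error, over the finite $I(X;Y\mid Z)$ with scalar $X$, lies between $\frac14\log\kappa^*$ and $\frac12\log\kappa^*$. Here $\kappa^*$ is the optimal circuit imbalance of the coefficient matrix, a condition number from linear programming. For piecewise smooth mixtures, the same bounds hold for the supremum of the error over all reweightings, with the essential supremum of $\kappa^*$ over the Jacobians. In both settings this error is zero if the underlying matroids are regular and at least $1/8$ bit otherwise, and $1/8$ is attained. We also define a Radon-Nikodym entropy that, when finite, gives every finite CMI exactly if the Jacobians are totally unimodular.

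## 1 Introduction

Feature selection and causal discovery evaluate many conditional mutual informations on the same variables. It is convenient to obtain all of them from one collection of entropies, through

$$I(X;Y\mid Z)=H(X,Z)+H(Y,Z)-H(X,Y,Z)-H(Z).\tag{1}$$

For variables with both discrete and continuous parts, opinions on (1) differ. Gao et al. [5] avoid it on the ground that the entropies are not well defined. Marx, Yang and van Leeuwen [8] define entropies relative to a product measure $v$, derive (1), and build a histogram estimator on it.

That derivation applies when the joint law is absolutely continuous with respect to $v$. In [8] this is stated to be automatic, but the proof treats every Borel set as a product set, and the statement fails when $X=Y$ is continuous. Ties, censored values, totals and differences all cause such singularities.

One might hope that a better reference measure always repairs (1). To see that it cannot, let $X,Y$ be independent standard Gaussians and let

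$$W=(X,\;Y,\;X+Y,\;X-Y).\tag{2}$$

For a split of the four indices into two pairs, put

$$J_{ab|cd}=I(a;b)+I(c;d)-I(a;b\mid cd)-I(c;d\mid ab).$$

If we expand this by (1), the entropies of all pairs cancel, so the value cannot depend on the split. Yet $J_{12|34}=0$ and $J_{13|24}=1$ bit. Whatever we call entropy, one of these eight finite CMIs is wrong by at least $1/8$ bit.

This paper determines the size of the obstruction within a factor of two, for any number of variables with a piecewise smooth law. In Sec. 2 we define the *defect* of a law as the smallest error with which (1) can hold. In Sec. 3 we reduce the worst defect over all reweightings to a quantity attached to the Jacobian. In Sec. 4 we bound that quantity on both sides by the logarithm of the optimal circuit imbalance and characterize when it vanishes. Sec. 5 constructs an entropy that extends the one in [8]. We review related work in Sec. 6 and give examples in Sec. 7. All proofs that are not given in place are in the Supplementary Material.

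## 2 Entropy Tables for Mixed Random Vectors

Let $W=(W_1,\dots,W_k)$ be a real random vector with law $P$, and let $N=\{1,\dots,k\}$. We write $P_S$ for the law of $W_S$, $AB$ for $A\cup B$, and $S\pm i$ for adding or removing an index. Logarithms are to base 2.

### 2.1 The Defect

A *query* $t=(A;B\mid C)$ consists of disjoint subsets of $N$ with $A,B$ nonempty. Its size is $|t|=\min(|A|,|B|)$. Put $\bar P_t=P_CP_{A|C}P_{B|C}$. If $P_{ABC}\ll\bar P_t$, the information density and the CMI are

$$\iota^P_t=\log\frac{dP_{ABC}}{d\bar P_t}(W_{ABC}),\qquad I_t(P)=\mathbb E\,\iota^P_t .$$

Otherwise $I_t(P)=\infty$. If $I_t(P)$ is finite, then $\iota^P_t$ is integrable.

A *table* is any real function $h$ on the subsets of $N$. It answers the query $t$ by

$$\Delta_th=h(AC)+h(BC)-h(ABC)-h(C).$$

The *defect* of $P$ is

$$\delta(P)=\min_h\ \max_{t:\,I_t(P)<\infty}\ \frac{|I_t(P)-\Delta_th|}{|t|},$$

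where an empty maximum is zero.

It suffices to maximize over *scalar* queries $(i;B\mid C)$. Indeed, the chain rule splits a finite $I_t$ into $|t|$ finite scalar CMIs, and $\Delta_th$ splits in the same way.

The table may depend on $P$ in any manner. A lower bound on $\delta$ therefore applies to every real-valued definition of entropy. It also applies, on every data set, to every estimator that answers all queries from one table, such as the marginals of one joint histogram. It does not constrain estimators that use a different table for each query.

### 2.2 Piecewise Smooth Mixtures

A *piece* is the law of $f(\xi)$, where

- $\xi$ has a Lebesgue density on an open set $U\subseteq\mathbb R^m$,
- $f:U\to\mathbb R^k$ is continuously differentiable, and
- for each $S\subseteq N$, the rank of the gradients $g_i=\nabla f_i$, $i\in S$, is constant on $U$.

A law is *piecewise smooth* if it is a countable mixture of pieces with positive weights. We fix such a representation and write $G=[g_1,\dots,g_k]$ for the gradient matrix of the randomly drawn piece at its point $\xi$.

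Every law with $P\ll v$, for the product measure of [8], is piecewise smooth: on each piece, some coordinates are constant and the others have a joint density. The class also contains piecewise analytic functions of a continuous vector, because a minor of an analytic Jacobian vanishes either identically or on a null set.

We call $P$ *linear* if $W=G^\top\xi$ for a constant matrix $G$, where $\xi$ has a density and $W_b$ has finite differential entropy whenever the columns indexed by $b$ are linearly independent. A *reweighting* of $P$ is a law $Q\ll P$.

### 2.3 Circuit Imbalance

For a matrix $G$, a set $b\subseteq N$ is *independent* if its columns are linearly independent. A *basis of $S$* is a maximal independent subset of $S$. The independent sets form the *matroid* of $G$. This matroid is *regular* if it is also the matroid of a totally unimodular matrix, meaning one whose minors all lie in $\{0,\pm1\}$.

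A *circuit* is a nonzero vector $z\in\ker G$ with inclusion-minimal support. Following Dadush et al. [2], define

$$\kappa(G)=\max\bigl\{|z_i/z_j|:\ z\text{ a circuit},\ i,j\in\operatorname{supp}z\bigr\},\qquad \kappa^*(G)=\inf_D\kappa(GD).$$

Here $D$ ranges over positive diagonal matrices, and $\kappa=1$ if there is no circuit. Thus $\kappa^*$ measures how unequal the coefficients of the minimal linear relations remain under the best choice of units. Totally unimodular matrices have $\kappa=1$ [4, Theorem 3.4].

## 3 From Distributions to Matrices

Write $\langle S\rangle$ for the span of the columns in $S$, and $d_i(S)$ for the distance from $g_i$ to $\langle S\rangle$. For independent $b$, let $\operatorname{vol}(b)=\sqrt{\det G_b^\top G_b}$, with $\operatorname{vol}(\emptyset)=1$.

A scalar query $t=(i;B\mid C)$ is *admissible* if one of the following two cases applies, and we then set

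$$\Gamma_t(G)=\begin{cases}0,& g_i\in\langle C\rangle,\\ \log d_i(C)-\log d_i(BC),& g_i\notin\langle BC\rangle.\end{cases}$$

The defect of the matrix is

$$\delta(G)=\min_h\ \max_{t\text{ admissible}}|\Gamma_t(G)-\Delta_th|.$$

Neither $\Gamma_t$ nor $\delta(G)$ changes when columns are rescaled.

### 3.1 A Single Piece

A piece is *simple* if, whenever $b$ is independent and $g_i\in\langle b\rangle$, we have $f_i=\phi\circ f_b$ for a $C^1$ function $\phi$ on the open set $f_b(U)$. Linear maps give simple pieces.

**Lemma 1.** *Every piece is a countable mixture of simple pieces obtained by restricting $f$. For a simple piece $R$, the following hold.*

1. *For independent $b$, the vector $W_b$ has a density $p_b$, with $p_\emptyset=1$. Almost surely, $\gamma(S)=-\log p_b(W_b)-\log\operatorname{vol}(b)$ is the same for all bases $b$ of $S$.*
2. *A scalar query $t=(i;B\mid C)$ satisfies $R_{BC+i}\ll\bar R_t$ if and only if it is admissible. In that case $\iota^R_t=\Gamma_t(G)+\Delta_t\gamma$ almost surely.*

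From now on, all pieces are taken to be simple.

### 3.2 Mixtures of Pieces

Different pieces may overlap after projection to a subset of the variables. The next lemma shows that this only adds another random table.

**Lemma 2.** *Let $R$ be a piece of $P$, and put $\rho(S)=\log\frac{dR_S}{dP_S}(W_S)$. Every scalar query with $I_t(P)<\infty$ is admissible for $R$, and almost surely on that piece,*

$$\iota^P_t=\Gamma_t(G)+\Delta_t(\gamma+\rho).\tag{3}$$

The densities enter (3) only through a table. Hence the obstruction to (1) lies in the Jacobian.

**Theorem 1.** *For piecewise smooth $P$,*

$$\delta(P)\le\mathbb E\,\delta(G)\qquad\text{and}\qquad\sup_{Q\ll P}\delta(Q)=\operatorname{ess\,sup}\delta(G).$$

*For linear $P$, we have $\delta(P)=\delta(G)$.*

## 4 Bounding the Defect

### 4.1 The Lower Bound

Each ratio of two coefficients of a circuit can be read off from four queries. A table that answers these queries well must therefore encode units that balance all circuits at once.

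**Lemma 3.** *For every real matrix $G$, there is a positive diagonal $D$ with $\log\kappa(GD)\le4\,\delta(G)$.*

### 4.2 The Upper Bound

For the converse we use two tables. For independent $b$, let $\mu(b)$ be the largest value of $\log\operatorname{vol}(e)$ over the bases $e$ of $N$ that contain $b$. Define

$$\alpha(S)=\max_{b\text{ basis of }S}\log\operatorname{vol}(b),\qquad \beta(S)=\log\operatorname{vol}(b)-\mu(b)\quad\text{for any basis }b\text{ of }S.$$

The table $\beta$ is exact on the first kind of admissible query and $\alpha$ on the second, so averaging them halves the error.

**Lemma 4.** *The table $\beta$ is well defined, and every admissible $t$ satisfies*

$$|\Gamma_t-\Delta_t\alpha|\le\log\kappa(G),\qquad\Bigl|\Gamma_t-\Delta_t\tfrac{\alpha+\beta}2\Bigr|\le\tfrac12\log\kappa(G).$$

Applying Lemma 4 to every rescaling $GD$, and combining it with Lemma 3 and Theorem 1, gives our main result.

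**Theorem 2.** *Every real matrix satisfies*

$$\tfrac14\log\kappa^*(G)\ \le\ \delta(G)\ \le\ \tfrac12\log\kappa^*(G).$$

*The same bounds hold for $\delta(P)$ when $P$ is linear. For piecewise smooth $P$, with $K=\operatorname{ess\,sup}\kappa^*(G)$,*

$$\tfrac14\log K\ \le\ \sup_{Q\ll P}\delta(Q)\ \le\ \tfrac12\log K .$$

The constants do not depend on $k$, although the number of queries grows exponentially with $k$.

### 4.3 A Gap of One Eighth of a Bit

Consider four pairwise linearly independent vectors in a plane, with $2\times2$ determinants $[ij]$. Let $\chi$ be the ratio of the largest to the smallest of

$$|[12][34]|,\qquad|[13][24]|,\qquad|[14][23]|.$$

By the Plücker relation $[12][34]-[13][24]+[14][23]=0$, the largest is the sum of the other two. Hence $\chi\ge2$. Tutte's excluded-minor theorem turns this observation into a dichotomy.

**Theorem 3.** *Let $P$ be piecewise smooth.*

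1. *If the matroid of every piece is regular, then $\delta(Q)=0$ for all $Q\ll P$.*
2. *Otherwise $\sup_{Q\ll P}\delta(Q)\ge\frac18$. If $P$ is also linear, then $\delta(P)\ge\frac18$.*
3. *If $P$ is linear and $G$ consists of four pairwise linearly independent vectors in the plane, then $\kappa^*(G)=\sqrt\chi$ and $\delta(P)=\sup_{Q\ll P}\delta(Q)=\frac18\log\chi$.*

The vector (2) has $\chi=2$. Thus the gap $\frac18$ and the constant $\frac14$ in Theorem 2 are both optimal.

## 5 A Reference Measure for Singular Mixtures

The tables above may depend on the whole law, whereas an entropy of $W_S$ should depend on $P_S$ alone. We now show that $\alpha$ corresponds to such an entropy.

Let $M$ be a $d$-dimensional $C^1$ submanifold of $\mathbb R^S$. For $b\subseteq S$ with $|b|=d$, let $\omega_b(w)$ be the factor by which projection to the coordinates $b$ scales $d$-dimensional volume on the tangent space at $w$. Put $\omega=\max_b\omega_b$, with $\omega=1$ if $d=0$.

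For a countable family of such manifolds, let $M_d$ be the union of those of dimension $d$. With $\mathcal H^d$ denoting Hausdorff measure, define

$$v^\star=\sum_d\omega\,\mathcal H^d|_{M_d},\qquad H^\star(W_S)=-\mathbb E\log\frac{dP_S}{dv^\star}(W_S).$$

On axis-parallel pieces $\omega=1$, so $H^\star$ agrees with the entropy of [8] whenever $P\ll v$.

**Theorem 4.** *Let $P$ be piecewise smooth. For each $S$ there is a family with $P_S\ll v^\star$, and $H^\star(W_S)$ does not depend on which such family is used. If all $H^\star(W_S)$ are finite, then every query with $I_t(P)<\infty$ satisfies*

$$|I_t(P)-\Delta_tH^\star|\le|t|\ \mathbb E\log\kappa(G).$$

*In particular, (1) is exact for these queries if $G$ is almost surely totally unimodular.*

For linear $P$, measure the variables in the units given by Lemma 3. The error of $H^\star$ on finite scalar queries is then at most $4\delta(P)$. No other definition of entropy can improve on it by more than a factor of four.

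## 6 Related Work

We discuss entropies for singular laws, conditional independence structures, and the tools that we borrow.

Entropy beyond the discrete and continuous cases goes back to Rényi [12]. Nair et al. [10] and Marx et al. [8] treat discrete-continuous mixtures. Closest to our setting, Koliander et al. [7] define entropy relative to Hausdorff measure on rectifiable sets, and Vigneaux [17] studies mixtures of several dimensions. Koliander et al. find that the chain rule acquires a geometric correction term. Our results show when such corrections can be removed from (1) by changing the definition, and how much error must otherwise remain. Nearest-neighbour estimators [5, 9] treat each query separately and are not subject to our lower bound.

Studený [15] shows that an exact table exists for laws of finite multiinformation. The equality of the $J_{ab|cd}$ underlies one of his inference rules for four variables [14]. Šimeček [13] studies the independence models of four possibly singular Gaussian variables, a class that contains (2). We claim no novelty for the qualitative behaviour of that example.

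The quantities $\kappa$ and $\kappa^*$ come from work on linear programming [2], surveyed in [4]. The facts about regular matroids are classical [1, 11, 16]. Maximizing log-determinants over bases is familiar from valuated matroids [3], and the weight $\omega$ is Gromov's mass\* [6] for the maximum norm. We are not aware of an earlier link between circuit imbalance or regularity and the validity of (1).

## 7 Examples

**Example I: ties and censoring.** If $X=Y=Z$ is continuous with finite differential entropy, then $I(X;Y\mid Z)=0$. The entropy of [8] is undefined here, the Hausdorff entropy makes (1) return $\frac12\log\frac43$, and $H^\star$ returns zero.

More generally, suppose that on each piece every coordinate is a constant, a latent variable, or a difference of two latent variables. Then $G$ is a submatrix of the incidence matrix of a directed graph, hence totally unimodular, and the bound in Theorem 4 is zero. This covers

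$$\bigl(T,\ C,\ \min(T,C),\ \max(T-C,0),\ \mathbf 1\{T\le C\}\bigr)$$

for any pair $(T,C)$ with a joint density.

**Example II: derived measurements.** Suppose that a data set lists systolic pressure $X$, diastolic pressure $Y$, pulse pressure $X-Y$ and mean arterial pressure $(X+2Y)/3$. The three Plücker products are in the ratio $3:1:2$. Every linear law of this form has defect $\frac18\log3\approx0.198$ bit.

**Example III: zero inflation.** Keep the vector (2) with probability $p$, and otherwise replace it by zero. Each coordinate is then a discrete-continuous mixture and reveals which case occurred. Hence $J_{13|24}-J_{12|34}=p$, which gives $\delta\ge p/8$. Theorem 1 gives equality. This shows why the gap for mixtures is stated in terms of reweightings.

**Example IV: repeated sums.** Let $W_1,W_2$ be independent standard Gaussians, and let $W_{i+2}=W_i+W_{i+1}$, with $k\ge4$. Then $|[ij]|$ is the Fibonacci number $F_{|i-j|}$. The indices $1,2,k-1,k$ have $\chi\ge F_{k-2}^2$. By Theorem 2 and inequality (7) below, $\delta\ge\frac14\log F_{k-2}$. The defect thus grows linearly in $k$, although each new variable is a sum of just two others.

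## 8 Conclusion

We studied how far the four-entropy formula extends beyond laws with a product density. For piecewise smooth mixtures, it can be made exact under every reweighting precisely when the Jacobian matroids are regular. Otherwise the worst error over reweightings is at least $1/8$ bit, and the optimal circuit imbalance determines it within a factor of two.

We do not know whether the upper constant $\frac12$ is optimal. Laws that are not piecewise smooth, such as fractal ones, are outside our results.

## Supplementary Material

We give the proofs in the order of the statements. Two facts from linear algebra are used throughout.

First, if $b+i$ is independent and $i\notin b$, then

$$\operatorname{vol}(b+i)=d_i(b)\operatorname{vol}(b).\tag{4}$$

Second, let $b$ be independent, let $j\notin b$, and suppose that $g_j=\sum_{l\in b}\lambda_lg_l$ with $\lambda_i\ne0$. Up to scale this is the only relation on $b+j$, so it is a circuit. The set $b-i+j$ is independent, has the same span as $b$, and satisfies

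$$\frac{\operatorname{vol}(b-i+j)}{\operatorname{vol}(b)}=|\lambda_i|\in\bigl[1/\kappa(G),\ \kappa(G)\bigr].\tag{5}$$

### S.1 Proof of Lemma 1

*Simple pieces.* Fix a point of $U$ and an independent set $b$. By the inverse function theorem, $f_b$ together with $m-|b|$ suitable coordinates of $\mathbb R^m$ is a diffeomorphism $\Phi_b$ from a neighbourhood of the point onto a box.

If $g_i\in\langle b\rangle$, then this holds throughout $U$, because the ranks are constant. So $f_i\circ\Phi_b^{-1}$ has zero derivative in the added coordinates, and $f_i$ is a $C^1$ function of $f_b$ on the neighbourhood.

This property passes to open subsets, since $f_b$ is an open map. Intersect the neighbourhoods over the finitely many $b$, and cover $U$ by countably many such intersections. Splitting the law of $\xi$ along a Borel partition subordinate to this cover gives the required mixture.

*Part 1.* The map $f_b$ is a submersion, so preimages of null sets are null and $W_b$ has a density.

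If $b,b'$ are bases of $S$, then $f_b$ and $f_{b'}$ are $C^1$ functions of each other. Hence $f_{b'}=\psi\circ f_b$ for a diffeomorphism $\psi:f_b(U)\to f_{b'}(U)$. The chain rule gives $G_{b'}=G_b(D\psi)^\top$, so $|\det D\psi|=\operatorname{vol}(b')/\operatorname{vol}(b)$. By the change-of-variables formula,

$$p_b(W_b)\operatorname{vol}(b)=p_{b'}(W_{b'})\operatorname{vol}(b')\quad\text{almost surely}.$$

*Part 2.* Choose bases $a\subseteq b$ of $C$ and $BC$. Then $W_a$ and $W_C$ determine each other, as do $W_b$ and $W_{BC}$. The measures $R_{BC+i}$ and $\bar R_t$ have the same marginal on $BC$, so we compare their conditional laws of $W_i$ given $W_{BC}$.

If $g_i\in\langle C\rangle$, both conditional laws are the point mass at the same function of $W_C$. Thus $\iota^R_t=0$. Also $\gamma(C+i)=\gamma(C)$ and $\gamma(BC+i)=\gamma(BC)$, so $\Delta_t\gamma=0$.

If $g_i\notin\langle BC\rangle$, the conditional laws have densities $p_{b+i}/p_b$ and $p_{a+i}/p_a$. The second is positive $R$-almost surely. Hence absolute continuity holds, and

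$$\iota^R_t=\log\frac{p_{b+i}(W_{b+i})\,p_a(W_a)}{p_b(W_b)\,p_{a+i}(W_{a+i})}=\Delta_t\gamma+\log d_i(C)-\log d_i(BC),$$

where the last step uses (4).

In the remaining case, $g_i\in\langle BC\rangle\setminus\langle C\rangle$. The first conditional law is then a point mass and the second has a density, so the two measures are singular. ∎

### S.2 Proof of Lemma 2

The piece has positive weight, so $R\ll P$. Let $r_S=dR_S/dP_S$, which is positive and finite $R$-almost surely. Write $A=\{i\}$.

For $R_C$-almost every value of the conditioning variable, $R_{A|C}$ has density $r_{AC}/r_C$ with respect to $P_{A|C}$, and likewise for $B$. Since $I_t(P)<\infty$, we obtain

$$d\bar R_t=\frac{r_{AC}\,r_{BC}}{r_C}\,\mathbf 1\{r_C>0\}\,d\bar P_t,\qquad dR_{ABC}=r_{ABC}\,\frac{dP_{ABC}}{d\bar P_t}\,d\bar P_t .$$

The first density is positive $R$-almost surely. Therefore $R_{ABC}\ll\bar R_t$, and dividing the densities gives $\iota^R_t=\iota^P_t-\Delta_t\rho$. Lemma 1 now yields both claims. ∎

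### S.3 Proof of Theorem 1

On a piece, the set of admissible queries is fixed and each $\Gamma_t$ is continuous on $U$. The quantity $\delta(G)$ is the maximum-norm distance from $(\Gamma_t)_t$ to a fixed subspace, so it is continuous too.

*Upper bounds.* Let $\mathcal F$ be the set of scalar queries with $I_t(P)<\infty$. Let $\mathcal L\subseteq\mathbb R^{\mathcal F}$ be the subspace of all vectors $(\Delta_th)_{t\in\mathcal F}$. By Lemma 2, the integrable random vector $(\iota^P_t)_{t\in\mathcal F}$ is almost surely within distance $\delta(G)$ of $\mathcal L$.

Distance to a subspace is convex, so Jensen's inequality gives $\delta(P)\le\mathbb E\,\delta(G)$. This step does not require $\gamma$ or $\rho$ to be integrable.

If $Q\ll P$, then $Q$ is a mixture of pieces with the same maps $f$. The latent densities are multiplied by $(dQ/dP)\circ f$ and renormalized, and pieces of weight zero are dropped. The law of $G$ under $Q$ is thus absolutely continuous with respect to its law under $P$. Hence $\delta(Q)\le\operatorname{ess\,sup}\delta(G)$.

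*Lower bounds.* Let $R$ be a simple piece for which $\log p_b(W_b)$ and $\log\operatorname{vol}(b)$ are integrable for all independent $b$. By Lemma 1 and (4), its finite scalar queries are exactly the admissible ones, and

$$I_t(R)=\mathbb E\,\Gamma_t(G)+\Delta_t(\mathbb E\gamma).\tag{6}$$

For linear $P$, this gives $\delta(P)=\delta(G)$.

In general, fix $s<\operatorname{ess\,sup}\delta(G)$ and $\varepsilon>0$. Some piece has a point $x_0\in U$ such that $\delta(G(x_0))>s$ and every neighbourhood of $x_0$ has positive probability. Choose a closed ball $O\subset U$ around $x_0$, so small that

- each $\Gamma_t$ stays within $\varepsilon$ of $\Gamma_t(G(x_0))$ on $O$, and
- each map $\Phi_b$ from S.1 is a diffeomorphism on a neighbourhood of $O$.

Let $\xi'$ be uniform on the part of $O$ where the latent density is positive, and let $Q$ be the law of $f(\xi')$. Then $Q\ll P$.

Each $\Phi_b(\xi')$ has bounded density and bounded support, and so does its marginal $f_b(\xi')$. Its log-density is therefore integrable. Each $\log\operatorname{vol}(b)$ is bounded on $O$. Thus (6) applies to $Q$ and gives

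$$\delta(Q)\ge\delta(G(x_0))-\varepsilon>s-\varepsilon .\qquad∎$$

### S.4 Proof of Lemma 3

Let $h$ attain $\delta(G)$. For $g_i\neq0$, put

$$u_i=h(\{i\})+h(N-i)-\log\|g_i\|,$$

and put $u_i=0$ otherwise.

Take a circuit $z$ and distinct indices $i,j$ in its support. Let $T=\operatorname{supp}z\setminus\{i,j\}$ and $V=N\setminus\operatorname{supp}z$. Consider

$$t_1=(i;T\mid\emptyset),\quad t_2=(j;T\mid\emptyset),\quad t_3=(i;V\mid T+j),\quad t_4=(j;V\mid T+i).$$

The sets $T+i$ and $T+j$ are independent and have the same span, so all four queries are admissible. If $T$ or $V$ is empty, the corresponding expressions for $\Gamma$ and $\Delta h$ both vanish, and the identities below remain true.

Projecting $Gz=0$ orthogonally to $\langle T\rangle$ gives $|z_i|\,d_i(T)=|z_j|\,d_j(T)$. Since $\Gamma_{t_3}=\Gamma_{t_4}=0$,

$$\Gamma_{t_1}-\Gamma_{t_2}+\Gamma_{t_3}-\Gamma_{t_4}=\log\|g_i\|-\log\|g_j\|+\log|z_i/z_j|.$$

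For the table, we have

$$\begin{aligned}\Delta_{t_1}h-\Delta_{t_2}h&=h(\{i\})-h(\{j\})-h(T+i)+h(T+j),\\ \Delta_{t_3}h-\Delta_{t_4}h&=h(N-i)-h(N-j)+h(T+i)-h(T+j).\end{aligned}$$

When these two lines are added, the terms that depend on $T$ cancel. Each of the four queries has error at most $\delta(G)$, so

$$\bigl|\log|z_i/z_j|-u_i+u_j\bigr|\le4\,\delta(G).$$

Let $D=\operatorname{diag}(2^{u_1},\dots,2^{u_k})$. The circuits of $GD$ are the vectors $D^{-1}z$. Hence $\log\kappa(GD)\le4\delta(G)$. ∎

### S.5 Proof of Lemma 4

Let $b$ be a basis of $S$. The sets $q$ that complete $b$ to a basis of $N$ depend only on $\langle S\rangle$. So does the ratio $\operatorname{vol}(b\cup q)/\operatorname{vol}(b)$, which is the volume spanned by the columns in $q$ after projection orthogonally to $\langle S\rangle$. Thus $\beta(S)$ is well defined and depends only on $\langle S\rangle$.

Put $L=\log\kappa(G)$. For $i\notin S$, write $\partial_ih(S)=h(S+i)-h(S)$. We compute these increments in two cases.

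*Case $g_i\in\langle S\rangle$.* Here $\partial_i\beta(S)=0$. Every basis of $S$ is a basis of $S+i$, so $\partial_i\alpha(S)\ge0$.

Suppose that a basis $b$ attaining $\alpha(S+i)$ contains $i$. Some $j\in S$ has $g_j\notin\langle b-i\rangle$. Then $b-i+j$ is a basis of $S$, and by (5) its log-volume is smaller by at most $L$. If the basis does not contain $i$, the increment is zero. Hence

$$\partial_i\alpha(S)\in[0,L],\qquad\partial_i\beta(S)=0 .$$

*Case $g_i\notin\langle S\rangle$.* The bases of $S+i$ are the sets $b+i$ with $b$ a basis of $S$. By (4),

$$\partial_i\alpha(S)=\log d_i(S),\qquad\partial_i\beta(S)=\log d_i(S)+\mu(b)-\mu(b+i).$$

Clearly $\mu(b)\ge\mu(b+i)$, with equality if a basis $e$ attaining $\mu(b)$ contains $i$. Otherwise, expand $g_i$ in the columns of $e$. Since $g_i\notin\langle b\rangle$, some $j\in e\setminus b$ has a nonzero coefficient. Then $e-j+i$ is a basis containing $b+i$, and (5) gives $\mu(b+i)\ge\mu(b)-L$. Hence

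$$\partial_i\alpha(S)=\log d_i(S),\qquad\partial_i\beta(S)-\log d_i(S)\in[0,L].$$

Finally, for $t=(i;B\mid C)$ we have $\Delta_th=\partial_ih(C)-\partial_ih(BC)$. If $t$ is admissible, then $C$ and $BC$ fall under the same case. One of $\alpha,\beta$ therefore answers $t$ exactly, and the error of the other is a difference of two numbers in $[0,L]$. Both bounds follow. ∎

### S.6 Proof of Theorem 3

We use two classical results, both also found in [11, Ch. 6].

- **Tutte [16].** The matroid of a real matrix is regular if and only if it has no $U_{2,4}$ minor. Such a minor consists of an independent set $T$ and four further columns whose projections orthogonal to $\langle T\rangle$ span a plane and are pairwise linearly independent.
- **Brylawski and Lucas [1].** Two real matrices with the same regular matroid have the same kernel after the columns of one are multiplied by suitable nonzero scalars.

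*Part 1.* If the matroid of $G$ is regular, then some rescaling of $G$ has the kernel of a totally unimodular matrix. Signs do not affect $\kappa$, so $\kappa^*(G)=1$. Theorem 2 gives the claim.

*Part 2.* Suppose that $G$ has a $U_{2,4}$ minor, and compute $[ij]$ and $\chi$ from the four projected columns. Label them so that

$$\chi=\frac{|[12]|}{|[13]|}\cdot\frac{|[34]|}{|[24]|}.$$

Since $\operatorname{vol}(T+i+j)=\operatorname{vol}(T)\,|[ij]|$, each factor is at most $\kappa(G)$ by (5). The number $\chi$ does not change under column scaling. Therefore

$$\kappa^*(G)\ge\sqrt\chi\ge\sqrt2.\tag{7}$$

This holds at every point of a piece whose matroid is not regular. Theorem 2 gives the claim.

*Part 3.* By (7) and Theorem 2, $\delta(G)\ge\frac18\log\chi$.

For the converse, rescale column $i$ by $2^{u_i}$. The three linear forms

$$u_1+u_2-u_3-u_4,\qquad u_1-u_2+u_3-u_4,\qquad u_1-u_2-u_3+u_4$$

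are independent, so we can arrange that complementary determinants have equal absolute value. The ratio of the largest $|[ij]|$ to the smallest is then $\sqrt\chi$. After a common rescaling, all of them lie in $[\chi^{-1/4},\chi^{1/4}]$.

By Cramer's rule, the entries of a circuit are proportional to three of these determinants, up to sign. Together with (7), this gives $\kappa^*(G)=\sqrt\chi$.

Set $h(\{i\})=\log\|g_i\|$ and $h(\{i,j\})=\frac12\log|[ij]|$, and set $h=0$ on all other sets. The admissible queries are $(i;j\mid\emptyset)$ and $(i;j\mid\{c,d\})$, where $\{c,d\}$ is the complementary pair. Their errors $\Gamma_t-\Delta_th$ are $-\frac12\log|[ij]|$ and $\frac12\log|[cd]|$, respectively. Both are at most $\frac18\log\chi$ in absolute value. Thus $\delta(G)=\frac18\log\chi$, and Theorem 1 completes the proof. ∎

### S.7 Proof of Theorem 4

*The measure is well defined.* If two $d$-dimensional manifolds have different tangent spaces at a common point, then near that point their intersection lies in a manifold of dimension $d-1$. So $\omega$ is unambiguous $\mathcal H^d$-almost everywhere on $M_d$.

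The summands of $v^\star$ are $\sigma$-finite and mutually singular, because $M_d$ is $\mathcal H^{d'}$-null for $d'>d$. For the same reason, enlarging the family adds a measure that is singular to the old $v^\star$. This leaves $dP_S/dv^\star$ unchanged $P_S$-almost surely. Comparing two families with their union shows that $H^\star$ does not depend on the choice.

*Its density.* For a simple piece $R$ and a basis $b$ of $S$, the set $f_S(U)$ is the graph of a $C^1$ function over $f_b(U)$. Take these graphs as the family.

By the area formula, $R_S$ has density $p_b\,\omega_b$ with respect to Hausdorff measure on its graph. Hence $P_S\ll v^\star$, and $dR_S/dv^\star=p_b\,\omega_b/\omega$ holds $R_S$-almost surely.

If $b'$ is another basis of $S$, then $\omega_{b'}/\omega_b=|\det D\psi|=\operatorname{vol}(b')/\operatorname{vol}(b)$, with $\psi$ as in S.1. If $b'$ has the same size but is not a basis, then $\omega_{b'}=0$. Therefore

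$$-\log\frac{dR_S}{dv^\star}(W_S)=\gamma(S)+\alpha(S).$$

By the chain rule for Radon-Nikodym derivatives, almost surely on this piece,

$$\ell(S):=-\log\frac{dP_S}{dv^\star}(W_S)=\gamma(S)+\alpha(S)+\rho(S).$$

*The error.* Let $t$ be a scalar query with $I_t(P)<\infty$. By (3), we have $\iota^P_t-\Delta_t\ell=\Gamma_t-\Delta_t\alpha$. By Lemma 4, this is at most $\log\kappa(G)$ in absolute value. Taking expectations proves the bound for scalar queries. The chain rule for CMI gives the factor $|t|$ in general. ∎
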